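# Optimal Gaussian Approximation over Convex Sets for the Quasi-Likelihood Estimator in Weakly Dependent Nonlinear Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time series whose conditional mean is a known function of a linear predictor in past responses and covariates. Debaly and Zotsa-Ngoufack (2026) showed that projections of the studentized quasi-likelihood estimator are Gaussian up to an error $O(\log n/\sqrt n)$. They assume geometrically decaying functional dependence and moments of order at least $27/2$. We prove that the error is $O(n^{-1/2})$, uniformly over all convex sets. Six moments suffice, together with near-epoch dependence coefficients $O(l^{-\beta})$ for some $\beta>1/2$. Examples show that the rate, the number six and the threshold $1/2$ are all best possible. Confidence intervals and Wald tests inherit the error $O(n^{-1/2})$. The proof rests on a Berry–Esseen theorem for randomly normalized vector martingales with three moments.

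## 1 Introduction

Many autoregressions for counts, binary outcomes, proportions and squared returns specify a conditional mean of the form
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=g(\theta_0^\top Z_{t-1}),\qquad Z_{t-1}=(1,Y_{t-1},\dots,Y_{t-p},X_{t-1}^\top)^\top\in\mathbb R^d. \tag{1}$$
Here $(Y_t,X_t)$ is stationary, $\mathcal F_t$ is its natural filtration and $g$ is known. Debaly and Zotsa-Ngoufack (2026, Theorem 2), cited below as DZ, proved a Berry–Esseen bound of order $\log n/\sqrt n$ over half-spaces for the studentized quasi-likelihood estimator. They apply the theorem of Jirak (2016) to the score and bound the other terms on an event of high probability. The second step produces the logarithm.

The rate $n^{-1/2}$ is known in several neighbouring problems. Shao and Zhang (2022) obtain it over convex sets for M-estimators with independent data. Hervé, Ledoux and Patilea (2012) obtain it for scalar M-estimators of geometrically ergodic Markov chains. Pène (2004) treats bounded vector sums under strong decorrelation conditions.

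Under functional dependence, the sharpest results we know concern scalar sums. Suppose that the coefficient at lag $t$ is of order $t^{-\gamma}$. Jirak (2026) obtains the rate for $\gamma>3/2$ with deterministic normalization. Cai, Lu and Zhang (2026) and Jirak and Wu (2026) obtain it for studentized means when $\gamma>2$. For general sums these thresholds cannot be lowered.

The score of (1) is a martingale, and we show that $\gamma>1$ then suffices. The martingale property alone would not be enough, since bounded martingale differences can have error of order $\log n/\sqrt n$ (Bolthausen, 1982).

The paper makes three contributions.

(i) *The optimal rate over convex sets.* The studentized estimator is within $O(n^{-1/2})$ of the Gaussian law on all convex sets, under six moments and polynomial dependence (Theorem 2). The assumptions are weaker than those of DZ. The underlying martingale bound (Proposition 1) is, to our knowledge, new even for scalar sums with deterministic normalization.

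(ii) *Joint inference.* Confidence intervals and Wald tests of linear hypotheses have error $O(n^{-1/2})$ (Corollary 1). The Bonferroni correction used by DZ is therefore unnecessary.

(iii) *Sharpness.* The rate cannot be improved. It can fail when every moment of order below six is finite, and it can fail for bounded data with $\gamma=1$ (Theorem 3).

We use Lindeberg's replacement method with a recursion on the error, as in Bolthausen (1982) and Rio (1996). We also use a dyadic decomposition over lags, as in Liu, Xiao and Wu (2013) and Jirak (2026). Two further ingredients are needed. The sandwich matrices are carried through the replacement as extra coordinates. In addition, a weighted anti-concentration inequality (Lemma 3) controls the effect of the remote past when the process is near the boundary of the set.

Section 2 defines the statistics, Section 3 states the results and Section 4 concludes. The supplementary material contains the proofs.

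## 2 Models and estimators

In (1), lags or covariates may be absent. The identity link gives AR, INARCH and squared ARCH models. The softplus link gives count models, and the logistic and normal distribution functions give models for binary or bounded data. Put
$$S_n(\theta)=\frac1n\sum_{t=1}^n\{Y_t-g(\theta^\top Z_{t-1})\}Z_{t-1},\qquad A_n(\theta)=\frac1n\sum_{t=1}^n g'(\theta^\top Z_{t-1})Z_{t-1}Z_{t-1}^\top,$$
$$L_n(\theta)=\frac1n\sum_{t=1}^n\{Y_t-g(\theta^\top Z_{t-1})\}^2Z_{t-1}Z_{t-1}^\top .$$
The estimator $\widehat\theta_n$ solves $S_n(\theta)=0$. We write $S_n,A_n,L_n$ for the values at $\theta_0$ and $\widehat A_n,\widehat L_n$ for the values at $\widehat\theta_n$. Let $A_0=\mathbb EA_n$, $L_0=\mathbb EL_n$, $h_n=\widehat\theta_n-\theta_0$ and $\widehat V_n=\widehat A_n^{-1}\widehat L_n\widehat A_n^{-1}$.

For a fixed $d_0\times d$ matrix $\mathsf R$ of rank $d_0$, the statistics of interest are
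$$\widehat H_n=\sqrt n\,\widehat L_n^{-1/2}\widehat A_nh_n,\qquad \widehat H_n^{\mathsf R}=\sqrt n\,(\mathsf R\widehat V_n\mathsf R^\top)^{-1/2}\mathsf Rh_n .$$
They are set to zero when they are not well defined.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_{\mathsf p}$ is the $L^{\mathsf p}$ norm. The letter $N$ denotes a standard Gaussian vector of the appropriate dimension, independent of everything else. Define
$$d_{\rm c}(H)=\sup_{B\text{ convex Borel}}|\mathbb P(H\in B)-\mathbb P(N\in B)|.$$
The same supremum over half-spaces is written $d_{\rm h}(H)$. The theorem of DZ states that $d_{\rm h}(\widehat H_n)=O(\log n/\sqrt n)$.

## 3 Large sample properties

Let $V_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$ with $(\varepsilon_t)$ i.i.d., and let $(\varepsilon_t')$ be an independent copy of the innovations. For $l\ge0$ put
$$V_t^{(l)}=f(\varepsilon_t,\dots,\varepsilon_{t-l+1},\varepsilon'_{t-l},\varepsilon'_{t-l-1},\dots).$$
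We call $(V_t)$ *$(\mathsf p,\beta)$-approximable* if $\|V_0\|_{\mathsf p}<\infty$ and $\|V_0-V_0^{(l)}\|_{\mathsf p}\le C(1+l)^{-\beta}$ for all $l$. This is near-epoch dependence on the innovations.

**Assumption 3.1.** The process $(Y_t,X_t)$ is $(6,\beta)$-approximable for some $\beta>1/2$.

Let $\theta_{\mathsf p,t}$ be the functional dependence coefficient of Wu (2005), that is, the $L^{\mathsf p}$ norm of the change in $V_t$ when only $\varepsilon_0$ is replaced. Burkholder's inequality for the martingale $l\mapsto\mathbb E[V_0\mid\varepsilon_0,\dots,\varepsilon_{-l+1}]$ gives
$$\|V_0-V_0^{(l)}\|_{\mathsf p}\le C\Big(\sum_{t\ge l}\theta_{\mathsf p,t}^2\Big)^{1/2},\qquad \mathsf p\ge2. \tag{2}$$
Thus six moments and $\theta_{6,t}=O(t^{-\gamma})$ with $\gamma>1$ imply Assumption 3.1.

DZ require geometric decay of $\theta_{q+\delta,t}$ and moments of order $3q(q+\delta)/\delta\ge27/2$, where $q\ge3$ and $0<\delta\le2q$. By interpolation $\theta_{6,t}$ then decays geometrically, so their conditions imply ours. For the squared Gaussian ARCH(1) model, their moment condition restricts the autoregressive coefficient to values below about $0.098$. Assumption 3.1 holds for all values below $10395^{-1/6}\approx0.214$.

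The other two assumptions are those of DZ. They make $A_0$ and $L_0$ positive definite.

**Assumption 3.2.** The link $g$ is differentiable, $g$ and $g'$ are Lipschitz, and $g'>0$.

**Assumption 3.3.** No nontrivial linear combination of the coordinates of $Z_0$ vanishes almost surely, and $\operatorname{Var}(Y_1\mid\mathcal F_0)>0$ almost surely.

We begin with moment bounds and a localization result.

**Lemma 1.** *Let $\beta>1/2$.*

*(a) If $(\zeta_t)$ is centered and $(3/2,\beta)$-approximable, then $\|\sum_{t=1}^n\zeta_t\|_{3/2}\le Cn^{2/3}$.*

*(b) If $(\xi_t)$ is a $(3,\beta)$-approximable martingale difference sequence, then $\|\sum_{t=1}^n\xi_t\|_3\le C\sqrt n$ and $\mathbb P(|\sum_{t=1}^n\xi_t|>\sqrt n\log n)\le Cn^{-1/2}$.*

**Theorem 1.** *Under Assumptions 3.1–3.3, there is $C$ such that, with probability $1-O(n^{-1/2})$, the root $\widehat\theta_n$ exists, is unique and satisfies*
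$$|h_n|+|\widehat A_n-A_n|+|\widehat L_n-L_n|\le C|S_n|,\qquad |h_n-A_n^{-1}S_n|\le C|S_n|^2 .$$

With six moments, $L_n-L_0$ can be much larger than $n^{-1/2}$, so it cannot be put into a remainder. The next result keeps it in the leading term.

**Proposition 1.** *Let $\beta>1/2$. Let $\xi_t\in\mathbb R^d$ be $(3,\beta)$-approximable, and let $\zeta_t\in\mathbb R^{d'}$ be $(3/2,\beta)$-approximable with the same innovations. Suppose that*
$$\mathbb E[\xi_t\mid \xi_i,\zeta_i,\ i<t]=0,\qquad \mathbb E\xi_t\xi_t^\top=I_d,\qquad \mathbb E\zeta_t=0.$$
*Put $W_n=n^{-1/2}\sum_{t=1}^n\xi_t$ and $\bar\zeta_n=n^{-1}\sum_{t=1}^n\zeta_t$. Let $M$ be a $C^\infty$ map from a neighbourhood of $0\in\mathbb R^{d'}$ to the $d_0\times d$ matrices, with $M(0)M(0)^\top=I_{d_0}$. If random vectors $H_n$ satisfy*
$$|H_n-M(\bar\zeta_n)W_n|\le C(1+|W_n|^2)/\sqrt n \tag{3}$$
*with probability $1-O(n^{-1/2})$, then $d_{\rm c}(H_n)=O(n^{-1/2})$.*

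Combining the last two statements gives the main result.

**Theorem 2.** *Consider model (1) under Assumptions 3.1–3.3. There is a constant $C$, depending only on the model and on $\mathsf R$, such that for all $n\ge1$,*
$$d_{\rm c}(\widehat H_n)\le\frac C{\sqrt n},\qquad d_{\rm c}(\widehat H_n^{\mathsf R})\le\frac C{\sqrt n}.$$

Intervals and balls are convex, so the second bound has the following immediate consequence.

**Corollary 1.** *Under the same assumptions, the following hold uniformly in $\alpha\in(0,1)$.*

*(a) The interval $\widehat\theta_{n,j}\pm\Phi^{-1}(1-\alpha/2)\{(\widehat V_n)_{jj}/n\}^{1/2}$ covers $\theta_{0,j}$ with probability $1-\alpha+O(n^{-1/2})$. The same error holds for one-sided intervals.*

*(b) If $\mathsf R\theta_0=\mathsf r$, the Wald statistic $n(\mathsf R\widehat\theta_n-\mathsf r)^\top(\mathsf R\widehat V_n\mathsf R^\top)^{-1}(\mathsf R\widehat\theta_n-\mathsf r)$ exceeds the $(1-\alpha)$-quantile of $\chi^2_{d_0}$ with probability $\alpha+O(n^{-1/2})$.*

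Theorem 2 is sharp in three respects, already for half-spaces and the identity link.

**Theorem 3.** *For each of the following statements there is a model (1), satisfying Assumptions 3.2 and 3.3, for which it holds.*

*(a) The data are bounded and i.i.d., and $\liminf_n\sqrt n\,d_{\rm h}(\widehat H_n)>0$.*

*(b) The data are functions of $(\varepsilon_t,\varepsilon_{t-1})$ with finite moments of every order below six, and $\limsup_n\sqrt n\,d_{\rm h}(\widehat H_n)=\infty$.*

*(c) The data are bounded, $\theta_{\mathsf p,t}=O(1/t)$ for every $\mathsf p$, and $\liminf_n\sqrt{n/\log n}\,d_{\rm h}(\widehat H_n)>0$. By (2), these data are $(6,1/2)$-approximable.*

## 4 Concluding remarks

In fixed dimension, sandwich-based inference for model (1) has the classical Berry–Esseen accuracy, under moment and dependence exponents that cannot be lowered. The constant in Theorem 2 is not explicit, and we have not tracked its growth with $d$. Proposition 1 does not use the form of (1). It applies to any other martingale estimating equation for which its moment and dependence conditions and the expansion (3) can be checked.

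## Supplementary material

The letters $C$ and $c$ denote positive constants whose values may change.

### Proof of Theorem 1

*Step 1 (good event).* The vector $\mathbf V_t=(Y_t,\dots,Y_{t-p},X_{t-1})$ is $(6,\beta)$-approximable. Suppose that $k\le4$ and
$$|f(v)-f(v')|\le C(1+|v|+|v'|)^{k-1}|v-v'|.$$
Then $f(\mathbf V_t)$ is $(6/k,\beta)$-approximable by Hölder's inequality. By Assumption 3.2, this applies with $k=2$ to the summands of $S_n$. It applies with $k=4$ to those of $A_n$ and $L_n$, and to $(1+|\mathbf V_t|)^4$.

For any fixed $\epsilon>0$, Lemma 1 and Markov's inequality show that, with probability $1-O(n^{-1/2})$,
$$|S_n|\le\frac{\log n}{\sqrt n},\qquad |A_n-A_0|+|L_n-L_0|\le\epsilon,\qquad \frac1n\sum_{t=1}^n(1+|\mathbf V_t|)^4\le C. \tag{4}$$
On this event, for $|\theta-\theta_0|\le1$,
$$|A_n(\theta)-A_n|+|L_n(\theta)-L_n|\le C|\theta-\theta_0|. \tag{5}$$

*Step 2 (the root).* As observed by DZ, $-S_n(\theta)$ is the gradient of a convex function $\ell_n$ with Hessian $A_n(\theta)$. Let $\lambda_0=\lambda_{\min}(A_0)$ and $\epsilon\le\lambda_0/4$. By (5), $A_n(\theta)\succeq(\lambda_0/2)I$ on a ball of fixed radius $r_0$ around $\theta_0$.

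On the boundary of that ball, $\ell_n(\theta)-\ell_n(\theta_0)\ge\lambda_0r_0^2/4-r_0|S_n|>0$ for large $n$. Hence $\ell_n$ has a critical point inside the ball. It is the only one, because the critical points form a convex set and the Hessian is positive definite there.

Finally, $S_n=\int_0^1A_n(\theta_0+th_n)\,dt\,h_n$. This gives $|h_n|\le2|S_n|/\lambda_0$, and (5) gives the other bounds. $\square$

### Proof of Theorem 2

Both statistics equal $\sqrt n\,\Pi(\widehat A_n,\widehat L_n)h_n$, where
$$\Pi(A,L)=L^{-1/2}A\qquad\text{or}\qquad \Pi(A,L)=(\mathsf RA^{-1}LA^{-1}\mathsf R^\top)^{-1/2}\mathsf R.$$
These maps are smooth on pairs of symmetric matrices near $(A_0,L_0)$.

Let $\xi_t=L_0^{-1/2}\{Y_t-g(\theta_0^\top Z_{t-1})\}Z_{t-1}$, and let $\zeta_t$ be the pair of centered summands of $A_n$ and $L_n$. By (1) and Step 1 above, they satisfy the conditions of Proposition 1. Moreover, $W_n=\sqrt nL_0^{-1/2}S_n$ and $\bar\zeta_n=(A_n-A_0,L_n-L_0)$.

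Define $M(A-A_0,L-L_0)=\Pi(A,L)A^{-1}L_0^{1/2}$. In both cases $M(0)M(0)^\top=I$. On the event (4) with $\epsilon$ small, the bounds of Theorem 1 give
$$\sqrt n\,\Pi(\widehat A_n,\widehat L_n)h_n=M(\bar\zeta_n)W_n+O(\sqrt n|S_n|^2).$$
This is (3), and Proposition 1 applies. $\square$

### Proof of Theorem 3

In all three examples $g$ is the identity, $p=0$ and $\theta_0=0$.

*(a)* Take independent uniform signs $Y_t$ and no covariate. Then $\widehat L_n\le1$, so $\widehat H_n$ takes no value in $(0,n^{-1/2})$. Hence $2d_{\rm h}(\widehat H_n)\ge\Phi(n^{-1/2})-1/2$.

*(b)* Let $Y_t=r_tX_{t-1}$, where the $r_t$ are independent uniform signs. The $X_t$ are i.i.d., symmetric and independent of the signs, with $\mathbb P(|X_t|=x_i)$ proportional to $w_i$ for $i\ge0$. We choose $x_i,w_i$ and sample sizes $n_i$ inductively, starting from $x_0=w_0=n_0=1$.

The choices with $i<j$ determine the law $\mu_j$ of $X_0$ given $|X_0|\le x_{j-1}$. Let $m_j$ be its fourth moment. Let $C_j\ge1$ be a constant for Theorem 2 when the covariates have law $\mu_j$.

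Suppose that one of $X_0,\dots,X_{n-1}$ equals $\pm(m_jn)^{1/4}$ and the others have law $\mu_j$. As $n\to\infty$, the outlier does not affect the limit of $A_n$, and $h_n=O_{\mathbb P}(n^{-1/2})$. It follows that $\widehat L_n\to\operatorname{diag}(\int x^2d\mu_j,\,2m_j)$ in probability. The second coordinate of $\sqrt nS_n$ converges in law to $\sqrt{m_j}(N+r_1)$.

The second coordinate of $\widehat H_n=\sqrt n\widehat L_n^{-1/2}S_n$ therefore converges in law to $(N+r_1)/\sqrt2$. The distribution function of this limit differs from $\Phi$ by some $2c_0>0$ at some point $x_*$. Neither $c_0$ nor $x_*$ depends on $j$.

Set $x_j=(m_jn)^{1/4}$ and $w_j=jC_jn^{-3/2}$. Here $n=n_j>n_{j-1}$ is so large that the discrepancy at $x_*$ is at least $c_0$, and
$$x_j>x_{j-1},\qquad w_jx_j^{6-1/j}\le2^{-j},\qquad w_j\le2^{-j}n_{j-1}^{-2},\qquad nw_j\le n^{-1/4}\le\tfrac14 .$$
All moments of order below six are then finite, and $1\le\sum_iw_i\le2$.

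For $n=n_j$, let $E_0$ be the event that all $n$ covariates have modulus at most $x_{j-1}$. Let $E_1$ be the event that exactly one has modulus $x_j$ and the others have modulus at most $x_{j-1}$. Then $\mathbb P(E_1)\ge nw_j/4$, and
$$\mathbb P((E_0\cup E_1)^c)\le(nw_j)^2+n\sum_{i>j}w_i\le2n^{-1/2}.$$
Conditioning on these events gives $\sqrt n\,d_{\rm h}(\widehat H_n)\ge c_0jC_j/4-C_j-2$, which tends to infinity.

*(c)* As in the lower bounds of Jirak (2026) for general sums, the obstruction is a large third-order moment. Let the $\varepsilon_t$ be uniform signs, take no covariate, and put
$$\Omega_t=\sum_{i\ge1}\frac{\varepsilon_{t-i}}{3i},\qquad \zeta_t=\tfrac12\sin\Omega_t,\qquad \sigma_t=(1+\zeta_t)^{1/2},\qquad Y_t=\sigma_t\varepsilon_t .$$
Changing $\varepsilon_0$ changes $Y_t$ and $\zeta_t$ by $O(1/t)$, and $\mathbb E\zeta_t=0$ by symmetry. With $W_n=n^{-1/2}\sum_{t=1}^nY_t$ and $T=W_n(1+\bar\zeta_n)^{-1/2}$, we have $\widehat H_n=T(1-T^2/n)^{-1/2}$ whenever $T^2<n$.

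For $i\ge t$ we have $\mathbb E[Y_i\zeta_t]=0$. For $i<t$, let $\Omega'$ be $\Omega_t$ without its term in $\varepsilon_i$. Then
$$\mathbb E[Y_i\zeta_t]=\tfrac12\sin\Big(\frac1{3(t-i)}\Big)\mathbb E[\sigma_i\cos\Omega'],\qquad \mathbb E[\sigma_i\cos\Omega']\ge\sqrt{\tfrac12}-\sqrt{\tfrac32}\,\frac{\pi^2}{108}>\frac12 .$$
Thus $\mathbb E[W_n\bar\zeta_n]\ge c\log n/\sqrt n$. Burkholder's inequality, applied along the innovations, gives
$$\|n\bar\zeta_n\|_4^2\le C\sum_{i<n}\Big(\sum_{\max(i,0)<t\le n}\frac1{t-i}\Big)^2\le Cn\log^2n.$$
Since $|\bar\zeta_n|\le1/2$, for large $n$ we obtain
$$\mathbb ET=-\tfrac12\mathbb E[W_n\bar\zeta_n]+O(\log^2n/n)\le-c\log n/\sqrt n.$$

Let $R=C\sqrt{\log n}$, with $C$ so large that Azuma's inequality gives $\mathbb P(|T|>R/2)\le2/n$. Put $\psi(x)=\max(-R,\min(x,R))$. When $|T|\le R/2$, we have $\psi(\widehat H_n)=T+O(R^3/n)$. Hence $\mathbb E\psi(\widehat H_n)=\mathbb ET+O(n^{-1/2})$. On the other hand, $\mathbb E\psi(N)=0$, so integration by parts gives $|\mathbb E\psi(\widehat H_n)|\le2R\,d_{\rm h}(\widehat H_n)$. The claim follows. $\square$

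### Proof of Lemma 1

*(a)* Let $\mathbb D=\{1,2,4,\dots\}$ and $\zeta_{t,l}=\mathbb E[\zeta_t\mid\varepsilon_t,\dots,\varepsilon_{t-l+1}]$, with $\zeta_{t,0}=0$. Then $\zeta_t=\sum_{l\in\mathbb D}(\zeta_{t,l}-\zeta_{t,\lfloor l/2\rfloor})$.

For fixed $l$, the terms are centered, have $L^{3/2}$ norm $O(l^{-\beta})$, and are independent when $t$ runs through a residue class modulo $l$. Apply the von Bahr–Esseen inequality in each class. The sum over $1\le t\le n$ then has norm at most $Cn^{2/3}l^{1/3-\beta}$, which is summable over $\mathbb D$.

*(b)* The first bound is Burkholder's inequality. For the second we may work with one coordinate. Let $Q_n=\sum_{t=1}^n\xi_t^2$, and let $Q_n'$ be the sum of the conditional variances. Theorem 2.1 of Bercu and Touati (2008) states that, for square integrable martingale differences and $x,y>0$,
$$\mathbb P\Big(\Big|\sum_{t=1}^n\xi_t\Big|\ge x,\ Q_n+Q'_n\le y\Big)\le2e^{-x^2/(2y)}.$$
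Both $Q_n-\mathbb EQ_n$ and $Q_n-Q_n'$ have $L^{3/2}$ norm $O(n^{2/3})$, the first by (a) and the second by Burkholder's inequality. Hence $\mathbb P(Q_n+Q_n'>Cn)=O(n^{-1/2})$, and the result follows. $\square$

### Notation and lemmas for Proposition 1

*Reductions.* Add constant rows to $M$ so that $M(0)$ becomes an orthogonal matrix $O$, and append the corresponding linear forms in $W_n$ to $H_n$. Replace $\xi_t$ by $O\xi_t$, $M$ by $MO^\top$, and a convex set $B$ by $B\times\mathbb R^{d-d_0}$. We may thus assume $d_0=d$ and $M(0)=I$.

By Lemma 1(a), $\bar\zeta_n$ leaves a fixed neighbourhood of zero with probability $O(n^{-1/2})$. After multiplying $M-I$ by a cutoff, we may assume that $M$ is defined everywhere, has bounded derivatives and satisfies $\|M-I\|_{\rm op}\le1/2$.

*Exponents.* Fix $a\in(1,5/4]$ and $b=(3-a)/2$ such that $2b\beta>a$. This is possible because $\beta>1/2$.

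*The joint process.* For $z=(s,q)\in\mathbb H=\mathbb R^d\times\mathbb R^{d'}$, put
$$[z]=|s|+|q|^{1/2},\qquad D_\tau z=(\tau s,\tau^2q).$$
The function $[\cdot]$ is subadditive, $[D_\tau z]=\tau[z]$, and $|z|\le[z]$ when $[z]\le1$. Let $\chi_t=(\xi_t,\zeta_t)$ and $U_k=(s_k,q_k)=\sum_{t=1}^k\chi_t$, with $U_k=0$ for $k\le0$. Lemma 1 gives $\|[U_{k+l}-U_k]\|_3\le C\sqrt l$.

*Test sets.* Let $\mathcal K$ be the class of functions $\varphi=\varphi_0+\psi$ on $\mathbb R^d$, where $\varphi_0$ is convex with $|\nabla\varphi_0|=1$ almost everywhere, and $\psi$ is $(2\sqrt d)^{-1}$-Lipschitz. Its members are $2$-Lipschitz. The class is invariant under translations, addition of constants and the dilations $\varphi\mapsto\varphi(R\,\cdot)/R$. The term $\psi$ will absorb the remainder in (3).

**Lemma 2.** *For $\varphi\in\mathcal K$ and $r,R>0$, we have $\mathbb P(|\varphi(RN)|\le r)\le Cr/R$, where $C$ depends only on $d$.*

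*Proof.* Almost every point belongs to one of the $2d$ sets $\{\pm\partial_i\varphi_0\ge d^{-1/2}\}$. Take two points $x,x'$ of such a set on a line parallel to the $i$th axis. Convexity of $\varphi_0$ gives $|\varphi(x)-\varphi(x')|\ge|x-x'|/(2\sqrt d)$. On that line, the points of the set with $|\varphi|\le r$ thus lie in an interval of length $4\sqrt d\,r$. Apply Fubini's theorem. $\square$

*Local variables.* Let $\mathcal E_j=\sigma(\varepsilon_i:i\le j)$. Let $\mathcal T_j$ be generated by $(\varepsilon_i)_{i>j}$ and by three independent copies $\varepsilon',\varepsilon'',\varepsilon'''$ of the whole innovation sequence. It is independent of $\mathcal E_j$.

For an integer $m\ge1$, call a real random variable $\Xi$ *$(j,m,\nu)$-local* if $\|\Xi\|_3\le\nu$ and, for every $l\ge m$, it is within $\nu(m/l)^{\beta/2}$ in $L^3$ of a $\mathcal T_{j-l}$-measurable variable. We use three properties.

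* **(L1)** Locality is preserved when $m$ increases. It is preserved under sums, on adding the values of $\nu$.
* **(L2)** If $\Xi$ is $(j,m,\nu)$-local, so is $\mathbb E[|\Xi|^3\mid\mathcal E_j]^{1/3}$.
* **(L3)** If $j-m\le i\le i'\le j+m$, then $[U_{i'}-U_i]$ is $(j,m,C\sqrt m)$-local.

Property (L1) is immediate. For (L2), apply the same operation to the approximating variable and use the conditional Minkowski inequality.

For (L3), approximate by zero if $l<2m$. Otherwise replace the innovations of index at most $j-l$ by those of $\varepsilon'''$. The error in $L^3$ is at most $C\{ml^{-\beta}+(ml^{-\beta})^{1/2}\}\le C\sqrt m(m/l)^{\beta/2}$.

**Lemma 3 (weighted anti-concentration).** *Let $\delta:\mathbb H\to[0,\infty)$ satisfy $|\delta(z)-\delta(z')|\le[z-z']$, and put $\rho_r=(1+\delta/r)^{-a}$. Suppose that $K\ge1$ and*
$$\mathbb P(\delta(U_j)\le r)\le Kr/\sqrt j\qquad(r\ge1,\ 1\le j\le n).$$
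*If $1\le j\le n$, $\Xi$ is $(j,m,\nu)$-local, $r\ge\sqrt m$ and $0\le\mathsf p<2$, then*
$$\mathbb E[\rho_r(U_j)|\Xi|^{\mathsf p}]\le CK\nu^{\mathsf p}r/\sqrt j.$$
*The constant depends only on $a$, $\beta$, $\mathsf p$ and the process $(\chi_t)$.*

*Proof.* Let $K'$ be the smallest number, at least $K$, such that
$$\mathbb P\big(\delta(U_i)\le4x,\ [U_{i+l}-U_i]>x\big)\le\frac{K'l^{3/2}}{x^2\sqrt i}\qquad(1\le i\le n,\ l\ge1,\ x\ge\sqrt l).$$
It is finite by Markov's inequality. We show that $K'\le CK$.

*Step 1 (one event).* Let $E\in\mathcal T_{j-l}$ have probability $P>0$, and let $r\ge1$. We claim that
$$\mathbb P(E,\ \delta(U_j)\le r)\le Cj^{-1/2}\big(KrP+K^{2/3}K'^{1/3}\sqrt l\,P^{2/3}\big). \tag{6}$$
This is trivial if $l>j/2$. Otherwise put $i=j-l\ge j/2$ and $x=\max\{r,\sqrt l\,(K'/(KP))^{1/3}\}$.

By independence, $\mathbb P(E,\ \delta(U_i)\le2x)\le2KxP/\sqrt i$. If $\delta(U_j)\le r$ and $2^{h+1}x<\delta(U_i)\le2^{h+2}x$ for an integer $h\ge0$, then $[U_j-U_i]>2^hx$. By the definition of $K'$, these events have total probability at most $CK'l^{3/2}x^{-2}i^{-1/2}$. The choice of $x$ gives (6).

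*Step 2 (one variable).* Telescope the approximations of $\Xi$ at $l=2^hm$. This gives $\Xi=\sum_{h\ge0}\Xi_h$, where $\Xi_h$ is $\mathcal T_{j-2^hm}$-measurable and $\|\Xi_h\|_3\le C\nu2^{-h\beta/2}$.

Fix $\gamma\in(1/4,\beta/2)$ and $x>0$. If $|\Xi|>x\nu$, then $|\Xi_h|>cx\nu2^{-h(\beta/2-\gamma)}$ for some $h$. The $h$th event has probability at most $Cx^{-3}2^{-3h\gamma}$. Since $\sum_h2^{h(1/2-2\gamma)}<\infty$, summing (6) gives
$$\mathbb P(\delta(U_j)\le r,\ |\Xi|>x\nu)\le Cj^{-1/2}\big(Krx^{-3}+K^{2/3}K'^{1/3}\sqrt m\,x^{-2}\big). \tag{7}$$

*Step 3 (closing the bound).* Apply (7) to $[U_{i+l}-U_i]$, which is $(i,l,C\sqrt l)$-local. We obtain $K'\le C(K+K^{2/3}K'^{1/3})$, and therefore $K'\le CK$.

For $r\ge\sqrt m$ and $x\ge1$, the right side of (7) is now at most $CKrx^{-2}/\sqrt j$. Integrating in $x$, and using the hypothesis for $x<1$, gives
$$\mathbb E[|\Xi|^{\mathsf p};\ \delta(U_j)\le r]\le CK\nu^{\mathsf p}r/\sqrt j.$$
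Finally use $\rho_r\le C\sum_{h\ge0}2^{-ha}\mathbf 1\{\delta\le2^hr\}$ and $a>1$. $\square$

The next lemma is deterministic. For a smooth $G:\mathbb H\to\mathbb R$ and points $v=(x,\zeta)$, $v'=(x',\zeta')$, define
$$\Gamma(z)=G(z+v)-G(z+v')-(x-x')^\top\nabla_sG(z),$$
$$y=[v]+[v'],\qquad \varpi=y|x-x'|+|\zeta-\zeta'|\le2y^2 .$$
Call a multi-index $\alpha$ *simple* if $1\le|\alpha|\le2$ and it contains at most one derivative in $q$. Put
$$\mathcal N_G(R)=\sup_{[w]\le R}\Big\{|G(w)-G(0)|+\max_{\alpha\text{ simple}}|\partial^\alpha G(w)|\Big\}.$$
We say that $G$ is *$\Lambda$-regular* if $\mathcal N_G(R)\le\Lambda(1+R)^a$ for all $R$, and $|\partial^\alpha G(w)|\le\Lambda$ whenever $[w]\le1$ and $1\le|\alpha|\le3$.

**Lemma 4.** *(a) For $1/2\le b'\le1$, we have $|\Gamma(z)|\le C\varpi^{b'}\mathcal N_G(y+[z])$.*

*(b) If $G$ is $\Lambda$-regular, then for all $z=(s,q)$,*
$$|\Gamma(z)-\Gamma(0)|\le C\Lambda\varpi^b(y+[z])^a,$$
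$$\big|G(z)-G(0)-z^\top\nabla G(0)-\tfrac12s^\top\nabla_s^2G(0)s\big|\le C\Lambda[z]^3 .$$

*Proof.* (a) Write $\mathcal N=\mathcal N_G(y+[z])$ and $v_t=tv+(1-t)v'$, so that $[v_t]\le y$. Then
$$\Gamma(z)=\int_0^1\Big((x-x')^\top\{\nabla_sG(z+v_t)-\nabla_sG(z)\}+(\zeta-\zeta')^\top\nabla_qG(z+v_t)\Big)dt.$$
If $y\le1$, this is at most $C\varpi\mathcal N$ in absolute value, and $\varpi\le2\varpi^{b'}$. If $y>1$, use $|x-x'|\le\min(\varpi,\varpi^{1/2})$ and $|G(z+v)-G(z+v')|\le C\mathcal N\min(1,\varpi)$.

(b) If $y+[z]>1$, the first inequality follows from (a). Otherwise, the integral formula applied to the first derivatives of $G$ gives $|\Gamma(z)-\Gamma(0)|\le C\Lambda\varpi[z]$. It remains to note that $\varpi^{1-b}[z]\le C(y+[z])^{3-2b}$ and $3-2b=a$.

For $[z]\le1$, the second inequality is Taylor's formula, because $|s||q|+|q|^2+|z|^3\le C[z]^3$. For $[z]>1$, the increment $G(z)-G(0)$ and both polynomial terms are $O(\Lambda[z]^2)$. $\square$

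*The quantity to be bounded.* Define
$$\Delta_n=\sup_{0\le\vartheta\le1}\ \sup_{\varphi\in\mathcal K}\big|\mathbb P\{\varphi(M(\vartheta q_n/n)s_n)\le0\}-\mathbb P\{\varphi(\sqrt nN)\le0\}\big|,$$
$$K=K_n=1+\max_{j\le n}\sqrt j\,\Delta_j.$$
Our aim is to show that $K_n$ is bounded.

Fix $n\ge4$, $\vartheta\in[0,1]$ and $\varphi\in\mathcal K$. Until the end of Lemma 7, assume that $B=\{\varphi\le0\}$ is nonempty and lies in the centered ball of radius $12\sqrt n\log n$. No constant below depends on $n,\vartheta,\varphi$ or $K$. Put
$$T(z)=M(\vartheta q/n)s,\qquad f(z)=\mathbf 1_B(T(z)),\qquad \delta(z)=\inf\{[z'-z]:f(z')\ne f(z)\}.$$
This $\delta$ has the Lipschitz property required in Lemma 3. That is clear when $f(z)=f(z')$, and otherwise both $\delta(z)$ and $\delta(z')$ lie between $0$ and $[z-z']$.

Since $\vartheta q_j/n=(\vartheta j/n)q_j/j$, the definition of $\Delta_j$ applies to $T(U_j)$. For $r\ge1$ and $1\le j\le n$, Lemma 2 therefore gives
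$$\mathbb P(|\varphi(T(U_j))|\le r)\le Cr/\sqrt j+2\Delta_j\le CKr/\sqrt j. \tag{8}$$

Suppose that $\delta(z)\le r$ and $|s|\le n/r$. There is $z'$ with $[z'-z]\le2r$ and $f(z')\ne f(z)$. Then $|T(z')-T(z)|\le C(r+r^2|s|/n)\le Cr$, so $|\varphi(T(z))|\le Cr$. Also $\mathbb P(|s_j|>n/r)\le Cr/\sqrt j$. Hence
$$\mathbb P(\delta(U_j)\le r)\le CKr/\sqrt j. \tag{9}$$

It follows that, for a $(j,m,\nu)$-local $\Xi$ and $0\le\mathsf p<2$,
$$\mathbb E[\rho_r(U_j)|\Xi|^{\mathsf p}]\le CK\nu^{\mathsf p}r/\sqrt n\qquad\text{if } r\ge\sqrt m\text{ and }0\le n-j\le2r^2. \tag{10}$$
For $j\ge n/2$ this is Lemma 3. For $j<n/2$, including $j\le0$, it is trivial because $r\ge\sqrt n/2$.

*Smoothing.* For $2\le\tau\le2\sqrt n$, set
$$F_\tau(z)=\mathbb Ef(s+\tau N,q),\qquad G_z(w)=F_\tau(z+D_\tau w),$$
$$\eta=\frac\tau{\sqrt n},\qquad \kappa(z)=\frac{\tau(\tau+|s|)}n,\qquad \lambda=(1+\eta\log n)^4 .$$
Constants will not depend on $\tau$. For $0<\epsilon<1$ we have $\eta\log n\le2\tau^\epsilon n^{-\epsilon/2}\log n$. Thus $\lambda=O(\tau^\epsilon)$ for every $\epsilon>0$, uniformly in $n$.

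**Lemma 5.** *If $1\le|\alpha|\le4$ and $\alpha$ contains $i$ derivatives in $q$, then*
$$|\partial^\alpha G_z(0)|\le\frac{C\min\{\kappa(z),1+\eta\log n\}^i}{(1+\delta(z)/\tau)^2},\qquad |F_\tau(z)-f(z)|\le\frac C{(1+\delta(z)/\tau)^2}. \tag{11}$$
*For $r\ge\tau$ and $[w]\le R$,*
$$|G_z(w)-G_z(0)|+|\partial^\alpha G_z(w)|\le C\lambda\rho_r(z)(1+\tau R/r)^a. \tag{12}$$
*The factor $\lambda$ can be omitted when $i=0$. In (12) and in the definition of $\rho_r$, the exponent $a$ may be replaced by any number in $(1,2]$.*

*Proof.* We have $F_\tau(z)=\int_B\mathfrak p(t;z)\,dt$, where
$$\mathfrak p(t;z)=\frac{\phi_d(u)}{\tau^d\det M(\vartheta q/n)},\qquad u=\frac{M(\vartheta q/n)^{-1}t-s}\tau,$$
and $\phi_d$ is the standard Gaussian density. Differentiation in $w$ corresponds to the operators $\tau\partial_s$ and $\tau^2\partial_q$. We have $\tau\partial_su=-I$. Applying $\tau^2\partial_q$ to $u$ a total of $i\ge1$ times gives a quantity bounded by
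$$C(\tau^2/n)^i(|u|+|s|/\tau)\le C\kappa(z)^i(1+|u|).$$
The same derivatives of the determinant are $O(\kappa(z)^i)$. By the chain rule, the derivative of $\mathfrak p$ is $P_\alpha(u)\mathfrak p$, with $|P_\alpha(u)|\le C\kappa(z)^i(1+|u|)^8$. Since $\mathfrak p$ integrates to one,
$$\partial^\alpha G_z(0)=\mathbb E[\{f(s+\tau N,q)-f(z)\}P_\alpha(N)].$$

The difference in braces vanishes unless both $\delta(z)\le\tau|N|$ and $|s|\le24\sqrt n\log n+\tau|N|$. The second condition implies $\kappa(z)\le C(1+\eta\log n)(1+|N|)$. Gaussian moment bounds now give (11).

For (12), apply (11) at $z+D_\tau w$. Then note that both $\rho_r(z+D_\tau w)$ and $\mathbf 1\{\delta(z)\le\tau R\}$ are at most $\rho_r(z)(1+\tau R/r)^a$. The indicator bounds $|f(z+D_\tau w)-f(z)|$. $\square$

Averaging over $U_j$ improves these bounds. This gain is what removes the logarithm.

**Lemma 6.** *Let $0\le n-j\le2\tau^2$. For $w=(x,\zeta)$, put $\bar G_j(w)=\mathbb EG_{U_j}(w)$ and $\widetilde G_j(w)=\bar G_j(w)-x^\top\nabla_s\bar G_j(0)$. For some $c\in(0,1)$, the function $\widetilde G_j$ is $C\Lambda_\tau$-regular, where*
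$$\Lambda_\tau=K\eta\tau^{-c}+K^{1-c}\eta^{1+c}.$$

*Proof.* Let $a'=(1+a)/2$. By (8), (9) and Lemma 1,
$$\mathbb E(1+\delta(U_j)/\tau)^{-a'}+\mathbb E(1+|\varphi(T(U_j))|/\tau)^{-2}\le CK\eta,\qquad \|\kappa(U_j)\|_3\le C\eta. \tag{13}$$
The first bound is trivial for $j<n/2$, since then $\eta\ge1/2$. We also use $\kappa(z+D_\tau w)\le\kappa(z)(1+[w])$.

*Step 1 (slow growth).* For values and pure $s$-derivatives, use (12) with exponent $a'$ and without $\lambda$. For derivatives containing one $q$-derivative, use the bound $C\kappa$ from (11). With (13), this gives
$$\mathcal N_{\widetilde G_j}(R)\le CK\eta(1+R)^{a'}. \tag{14}$$

*Step 2 (a smaller bound with faster growth).* Put $\mu=K\eta\tau^{-2/3}+K^{1/2}\eta^{3/2}$. We claim that
$$|\partial^\alpha\widetilde G_j(w)|\le C\mu(1+[w])^C\qquad(1\le|\alpha|\le3). \tag{15}$$

Suppose first that $\alpha$ contains $i\in\{1,2,3\}$ derivatives in $q$. In this case we also allow $|\alpha|=4$. By (11), the derivative is at most
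$$C(1+[w])^5\,\mathbb E[\kappa(U_j)^i(1+\delta(U_j)/\tau)^{-2}].$$
For $i=1$, the expectation is at most $C\eta(K\eta)^{1/2}$ by the Cauchy–Schwarz inequality. For $i=2,3$, it is at most $C\eta^2$. Both are $O(\mu)$.

Next let $\partial^\alpha$ be a pure $s$-derivative of order two or three. By the previous case, it suffices to take $w=(x,0)$. For matrices $Q$ with $\|Q-I\|_{\rm op}\le1/2$, put
$$\Psi(t,Q)=\partial_x^\alpha\,\mathbb P\{t+\tau Q(x+N)\in B\}.$$
Then $\partial^\alpha G_z(w)=\Psi(T(z),M(\vartheta q/n))$. Differentiate the density of $Q(x+N)$ and subtract $\mathbf 1_B(t)$, as in Lemma 5. This gives
$$|\nabla_Q\Psi(t,Q)|\le C\,\mathbb E\big[(1+|x|+|N|)^C;\ |\varphi(t)|\le3\tau|x+N|\big]\le\frac{C(1+|x|)^C}{(1+|\varphi(t)|/\tau)^2}.$$
By Lemma 1, $\|M(\vartheta q_j/n)-I\|_{3/2}\le Cn^{-1/3}$. Hölder's inequality and (13) give
$$|\partial^\alpha\bar G_j(w)-\mathbb E\Psi(T(U_j),I)|\le C(1+|x|)^Cn^{-1/3}(K\eta)^{1/3}\le C(1+|x|)^CK\eta\tau^{-2/3}.$$

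Now $\Psi(t,I)=(-1)^{|\alpha|}\int\mathbf 1_B(t+\tau x+\tau u)\,\partial^\alpha\phi_d(u)\,du$. If $j<n/2$, this is $O(1)=O(\eta^2)$. If $j\ge n/2$, translation invariance of $\mathcal K$ lets us replace $T(U_j)$ by $\sqrt jN$ in the expectation, at cost $C\Delta_j\le CK\eta/\tau$. What remains is
$$\partial_x^\alpha\,\mathbb P\big\{\tau x+\sqrt{j+\tau^2}\,N\in B\big\}=O(\eta^2).$$

The first-order $s$-derivatives follow by integration, since $\nabla_s\widetilde G_j(0)=0$. This proves (15). One more integration gives $\mathcal N_{\widetilde G_j}(R)\le C\mu(1+R)^C$.

*Step 3 (interpolation).* Take the geometric mean of the last bound and (14), with weights $\epsilon$ and $1-\epsilon$. For a small fixed $\epsilon>0$, the resulting power of $1+R$ is at most $a$. As $\mu\le CK\eta$, the function $\widetilde G_j$ is $C(K\eta)^{1-\epsilon}\mu^\epsilon$-regular. Take $c=\epsilon/2$. $\square$

Lemma 6 remains true if $c$ is decreased, because $\tau\ge1$ and $\eta\le2K$.

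**Lemma 7 (one replacement).** *If $1\le k\le n$ and $n-k\le\tau^2$, then, for a sufficiently small $c$ in the definition of $\Lambda_\tau$,*
$$|\mathbb EF_\tau(U_k)-\mathbb EF_\tau(U_{k-1}+(N,0))|\le C\tau^{-3}\Lambda_\tau .$$

*Proof.* Write $F=F_\tau$.

*Step 1 (decomposition over lags).* For $l\in\mathbb D$ and $l'=\lfloor l/2\rfloor$, let
$$\Gamma_l(z)=F(z+\chi_k^{(l)})-F(z+\chi_k^{(l')})-(\xi_k^{(l)}-\xi_k^{(l')})^\top\nabla_sF(z).$$
The functions $F$ and $\nabla_sF$ are bounded and continuous. Both $\xi_k$ and $\xi_k^{(0)}$ have mean zero given $U_{k-1}$. Telescoping therefore yields
$$\mathbb EF(U_k)=\mathbb EF(U_{k-1}+\chi_k^{(0)})+\sum_{l\in\mathbb D}\mathbb E\Gamma_l(U_{k-1}). \tag{16}$$

The vectors $\chi_k^{(0)}$ and $(N,0)$ are centered and independent of $U_{k-1}$, and their $s$-components have the same covariance. Apply the Taylor bound of Lemma 4(b) to $\widetilde G_{k-1}$. It shows that the first term on the right of (16) is within $C\tau^{-3}\Lambda_\tau$ of $\mathbb EF(U_{k-1}+(N,0))$.

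It remains to bound the sum. The map $w\mapsto\Gamma_l(z+D_\tau w)$ is the function $\Gamma$ of Lemma 4 for $G=G_z$, $v=D_\tau^{-1}\chi_k^{(l)}$ and $v'=D_\tau^{-1}\chi_k^{(l')}$. The associated variables $y$ and $\varpi$ are $\mathcal T_{k-l}$-measurable, and
$$\|y\|_3\le C\tau^{-1},\qquad \|\varpi\|_{3/2}\le C\tau^{-2}l^{-\beta}.$$
The random function $\Gamma_l$ is also $\mathcal T_{k-l}$-measurable. It has mean zero at each fixed point, since $\chi_k^{(l)}$ and $\chi_k^{(l')}$ have the same law. Hence $\mathbb E\Gamma_l(U_{k-l})=0$.

Put $J=U_{k-1}-U_{k-l}$ and $\Xi=\tau y+[J]$. The variable $\Xi$ is $(k-l,l,C\sqrt l)$-local.

*Step 2 (long lags).* For $l\le\tau^2$, Lemma 4(b) and (12) give
$$|\Gamma_l(U_{k-1})-\Gamma_l(U_{k-l})|\le C\lambda\rho_\tau(U_{k-l})\,\varpi^b(\Xi/\tau)^a .$$
Because $2b+a=3$ and $\varpi$ is independent of $\mathcal E_{k-l}$, the conditional Hölder inequality gives
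$$\mathbb E[\varpi^b\Xi^a\mid\mathcal E_{k-l}]\le\|\varpi\|_{3/2}^b\,\mathbb E[\Xi^3\mid\mathcal E_{k-l}]^{a/3}.$$
By (L2) and (10),
$$|\mathbb E\Gamma_l(U_{k-1})|\le C\lambda K\eta\,\tau^{-3}l^{a/2-b\beta}. \tag{17}$$

For $l>\tau^2$, use Lemma 4(a) and (12) with $r=\sqrt l$:
$$|\Gamma_l(U_{k-1})|\le C\lambda\rho_{\sqrt l}(U_{k-l})\,\varpi^b(1+\Xi/\sqrt l)^a .$$
The same conditioning bounds the expectation by $C\lambda K\tau^{-2b}l^{1/2-b\beta}/\sqrt n$. The sum over dyadic $l>\tau^2$ is at most $C\lambda K\eta\,\tau^{-3-(2b\beta-a)}$.

Since $2b\beta>a$, this and (17) show that all lags $l>\tau^{1/200}$ together contribute at most $C\lambda K\eta\tau^{-3-c}$.

*Step 3 (decoupling the short lags).* Let $l\le\tau^{1/200}$ and $m=2\lceil\tau^{1/7}\rceil$, so that $2l\le m\le\tau^2$. Obtain $J^*$ from $J$ by replacing the innovations of index at most $k-m$ by those of $\varepsilon''$. Write $z=U_{k-l}$ and $z'=U_{k-m}$. Then $\mathbb E\Gamma_l(U_{k-1})=\mathbb E(I_1+I_2+I_3)$, where
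$$\begin{aligned}
I_1&=\Gamma_l(z+J)-\Gamma_l(z+J^*),\\
I_2&=\Gamma_l(z+J^*)-\Gamma_l(z)-\Gamma_l(z'+J^*)+\Gamma_l(z'),\\
I_3&=\Gamma_l(z'+J^*)-\Gamma_l(z').
\end{aligned}$$
Define
$$\Xi_1=y+\frac{[J]+[J^*]}\tau,\qquad \Xi_2=\frac{[J-J^*]}\tau,\qquad \Xi_3=\frac{[z-z']}\tau .$$
These variables are $(k-l,m,\nu)$-local, with $\nu=C\sqrt l/\tau$, $Clm^{-\beta/2}/\tau$ and $C\sqrt m/\tau$ respectively. For $\Xi_1$ and $\Xi_3$, use (L1), (L3) and the $\mathcal T_{k-m}$-measurability of $y$ and $J^*$. For $\Xi_2$, note also that replacing all innovations at least $h$ steps before time $k-l$ changes $J$ by a vector $w$ with $\|[w]\|_3\le Clh^{-\beta/2}$.

Apply Lemma 4(a), with $b'=1$ and with $b'=3/4$, to $G_z$ and its derivatives of order at most two. By (12), the function $w\mapsto\Gamma_l(z+D_\tau w)$ and its first two derivatives are bounded by
$$C\lambda\rho_\tau(z)\,y^{3/2}(1\wedge y)^{1/2}(1+y+[w])^{5/4}.$$
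For each increment $w$ appearing in $I_1$ or $I_2$, after rescaling by $D_\tau^{-1}$, use the mean value theorem if $[w]\le1$ and the triangle inequality otherwise. Since $y\le\Xi_1$ and $\Xi_2\le\Xi_1$, we get
$$\begin{aligned}
|I_1|&\le C\lambda\rho_\tau(z)\,y^{3/2}(1\wedge\Xi_1)^{1/2}(1\wedge\Xi_2)(1+\Xi_1)^{5/4}\\
&\le C\lambda\rho_\tau(z)\,y^{3/2}\,\Xi_1^{5/4}\Xi_2^{1/4},\\[2pt]
|I_2|&\le C\lambda\rho_\tau(z)\,y^{3/2}(1\wedge\Xi_1)^{3/2}(1\wedge\Xi_3)(1+\Xi_1+\Xi_3)^{5/4}\\
&\le C\lambda\rho_\tau(z)\,y^{3/2}\big(\Xi_1^{5/4}\Xi_3^{1/2}+\Xi_1^{1/2}\Xi_3^{5/4}\big).
\end{aligned}$$

Condition on $\mathcal E_{k-l}$, which fixes $z$ and $\Xi_3$. The total degree in $y,\Xi_1,\Xi_2$ is at most three. Hölder's inequality thus replaces $y$ by $C/\tau$, and $\Xi_1,\Xi_2$ by their conditional $L^3$ norms, which are local by (L2).

Next use Hölder's inequality for the measure $\rho_\tau(z)\,d\mathbb P$. Apply (10) with $\mathsf p=3/2$ for $I_1$ and $\mathsf p=7/4$ for $I_2$. The result is
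$$\mathbb E|I_1|+\mathbb E|I_2|\le C\lambda K\eta\,\tau^{-3}\big(l^{7/8}m^{-1/16}+\tau^{-1/4}m^{7/8}\big)\le C\lambda K\eta\,\tau^{-3-c},$$
because $7/1600<1/112$ and $1/8<1/4$. There are $O(\log\tau)$ short lags.

*Step 4 (the main term).* The pair $(\Gamma_l,J^*)$ is independent of $z'$, and subtracting a linear function of $s$ from $G$ does not change $\Gamma$. We may therefore integrate over $z'$ first and apply Lemma 4(b) to $\widetilde G_{k-m}$. By Lemma 6 and Hölder's inequality,
$$|\mathbb EI_3|\le C\Lambda_\tau\,\mathbb E[\varpi^b\Xi_1^a]\le C\Lambda_\tau\tau^{-3}l^{a/2-b\beta}.$$
This is summable over $\mathbb D$. In the other terms, the factors $\lambda$ and $\log\tau$ are absorbed by decreasing $c$. $\square$

### Proof of Proposition 1

*Step 1 (summing the replacements).* Let $2\le\sigma\le\sqrt n$ and $\tau_k^2=n-k+\sigma^2$. No constant below depends on $\sigma$. We have $F_{\tau_{k-1}}(z)=\mathbb EF_{\tau_k}(z+(N,0))$, and
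$$\sum_{k=1}^n\tau_k^{-2-c}\le C\sigma^{-c},\qquad \sum_{k=1}^n\tau_k^{-2+c}\le Cn^{c/2}.$$
Put $T^\sigma=M(\vartheta q_n/n)(s_n+\sigma N)$. Summing Lemma 7 over $k$, and using $M(0)=I$, gives
$$\big|\mathbb P\{\varphi(T^\sigma)\le0\}-\mathbb P\{\varphi(\sqrt{n+\sigma^2}\,N)\le0\}\big|\le\frac{C(K\sigma^{-c}+K^{1-c})}{\sqrt n}. \tag{18}$$
The bound is trivial if $\{\varphi\le0\}$ is empty.

We now remove the boundedness restriction. Let $\varphi=\varphi_0+\psi\in\mathcal K$, where we may take $\psi(0)=0$, and let $R=6\sqrt n\log n$. The function $\max(\varphi_0,|\cdot|-R)+\psi$ belongs to $\mathcal K$. Its sublevel set lies in the ball of radius $2R$ and agrees with $\{\varphi\le0\}$ on the ball of radius $2R/3$. By Lemma 1(b) and Gaussian tail bounds, both vectors in (18) leave the smaller ball with probability $O(n^{-1/2})$. Thus (18) holds for every $\varphi\in\mathcal K$.

*Step 2 (removing the smoothing).* We use the usual smoothing argument. Write $T=T(U_n)$, so that $|\varphi(T^\sigma)-\varphi(T)|\le3\sigma|N|$. Choose $x_0$ with $\mathbb P(3|N|>x_0)\le1/4$. Outside the event
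$$E=\{3|N|>x_0,\ |\varphi(T)|\le3\sigma|N|\},$$
we have
$$\varphi(T^\sigma)\le-x_0\sigma\ \Longrightarrow\ \varphi(T)\le0\ \Longrightarrow\ \varphi(T^\sigma)\le x_0\sigma .$$
Conditioning on $N$ and using Lemma 2 gives $\mathbb P(E)\le C\sigma/\sqrt n+\Delta_n/2$.

Apply (18) to $\varphi\pm x_0\sigma$. The vector $\sqrt{n+\sigma^2}\,N$ has the law of $\sqrt nN+\sigma N'$, with $N'$ an independent copy of $N$. By Lemma 2, the two Gaussian probabilities are therefore within $C\sigma/\sqrt n$ of $\mathbb P\{\varphi(\sqrt nN)\le0\}$. Taking suprema and absorbing $\Delta_n/2$, we obtain
$$\sqrt n\,\Delta_n\le C(\sigma+K_n\sigma^{-c}+K_n^{1-c}).$$

This also holds for $n<\sigma^2$, since $\Delta_n\le1$. As $K_n$ is nondecreasing, it follows that
$$K_n\le1+C(\sigma+K_n\sigma^{-c}+K_n^{1-c}).$$
Fix $\sigma$ with $C\sigma^{-c}\le1/2$. Each $K_n$ is finite, so $\sup_nK_n<\infty$. Hence $\Delta_n=O(n^{-1/2})$.

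*Step 3 (convex sets and the remainder).* Let $B$ be a convex Borel set other than $\emptyset$ and $\mathbb R^d$, and put
$$\varphi_0(x)=\sup_{|u|=1}\ \inf_{x'\in B}u^\top(x-x').$$
This function is finite and convex. The supremum is attained by upper semicontinuity, and a maximizer is a subgradient. So $|\nabla\varphi_0|=1$ almost everywhere. Moreover, $\varphi_0\le0$ on $B$, and $\varphi_0\ge0$ outside $B$ by the separation theorem.

Let $H_n'=M(\bar\zeta_n)W_n$, so that $|W_n|/2\le|H_n'|\le2|W_n|$. Define
$$\psi(x)=C_1\{1+\min(|x|,2\log n)^2\}/\sqrt n.$$
For a large fixed $C_1$, (3) and Lemma 1(b) give $|H_n-H_n'|<\psi(H'_n)$ with probability $1-O(n^{-1/2})$. On that event,
$$(\varphi_0+\psi)(H_n')\le0\ \Longrightarrow\ H_n\in B\ \Longrightarrow\ (\varphi_0-\psi)(H_n')\le0 .$$

The Lipschitz constant of $\psi$ is $O(\log n/\sqrt n)$, so $\varphi_0\pm\psi\in\mathcal K$ for large $n$. By the dilation invariance of $\mathcal K$,
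$$|\mathbb P(H_n\in B)-\mathbb P(N\in B)|\le Cn^{-1/2}+\Delta_n+\mathbb P\{|\varphi_0(N)|\le\psi(N)\}.$$

On the annulus $i\le|x|<i+1$, the density of $N$ is at most $2^{d/2}e^{-i^2/4}$ times that of $\sqrt2N$. By Lemma 2, the last probability is at most
$$Cn^{-1/2}\sum_{i\ge0}(i+2)^2e^{-i^2/4}=O(n^{-1/2}).$$
All bounds are uniform in $B$. $\square$
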